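# Dynamic Programming for Non-Rectangular Robust MDPs above a Critical Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which uncertainty sets allow a discounted robust Markov decision process to be solved by dynamic programming (DP). The existing characterization fixes the Bellman operator in advance and finds only sets that behave like rectangular ones. We answer the question for arbitrary operators that use the policy state by state. For state-action rewards, a Bellman equation exists exactly when worst-case kernels can be chosen independently of the initial state. Every compact uncertainty set has a critical discount factor: this property holds from that value on and fails below it. The previously characterized sets are those with critical value zero. From the critical value on, convex sets satisfy strong duality, and polytopes can be solved in time polynomial in the input size, the effective horizon and $\log(1/\varepsilon)$. Every critical value in $[0,1]$ occurs. One six-state polytope admits DP for all $\gamma\ge 1/2$, although no rectangular set has the same optimal policies. Finally, when rewards may depend on the next state, no choice of operator escapes rectangularity.

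## 1 Introduction

Errors in a transition model often have a common cause, such as an unknown demand or friction coefficient. Robust Markov decision processes (MDPs) usually ignore this coupling. They assume that the uncertainty set is *rectangular*, so that nature perturbs each state separately (Iyengar, 2005; Nilim & El Ghaoui, 2005). Rectangularity gives a Bellman equation. Without it, evaluating a policy is NP-hard, and optimal policies may depend on the history (Wiesemann et al., 2013).

Grand-Clément, Si & Wang (2024) ask which uncertainty sets are compatible with dynamic programming (DP), meaning that the problem can be solved through the fixed point of a contraction. They give a complete answer when the contraction is the Bellman operator of the set's rectangular extension and must work at every discount factor. Each compatible set is then equivalent to a rectangular one. This leaves the general question open. At a given discount factor, could a different operator solve problems that no rectangular model describes?

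Answering this requires reasoning about all operators at once. We take the tool from Zhang et al. (2024, Theorem 5.4 and its proof), who study robust *constrained* reinforcement learning. They observe that if values $v^\pi$ are the fixed points of $\gamma$-contractions that are linear in the policy at each state, then

$$\pi(s)=\pi'(s)\quad\Longrightarrow\quad |v^{\pi'}(s)-v^{\pi}(s)|\le\gamma\,\|v^{\pi'}-v^{\pi}\|_\infty .\tag{1}$$

No operator appears in (1), so one violation excludes all of them. We use this idea in reverse. We prove a one-sided form of (1) directly for non-rectangular robust values, and then recover an operator from it.

Our contributions are as follows.

- In Section 3, we characterize DP-compatibility for arbitrary operators and show that it is governed by a critical discount factor. We prove strong duality for compatible convex sets, and solve every compatible polytope efficiently without being given its operator.
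- In Section 4, we show that rectangularity is not necessary for DP, even if two models count as equivalent whenever they have the same optimal policies.
- In Section 5, we show that rectangularity is necessary when rewards depend on the next state, whatever the operator and the discount factor.

**Notation.** $\Delta(\mathcal X)$ is the probability simplex over $\mathcal X$, $\mathbf 1$ is the all-ones vector, and $e_i$ is a unit vector. Inequalities between vectors are coordinatewise, and $\max v$ is the largest coordinate of $v$.

## 2 Preliminaries and Problem Formulation

**Robust Markov Decision Process.** Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\gamma\in(0,1)$. The uncertainty set $\mathcal P\subseteq\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$ is nonempty and compact. Nature picks one kernel $P\in\mathcal P$ for the whole trajectory. Until Section 5, rewards are vectors $r\in\mathbb R^{\mathcal S\times\mathcal A}$.

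For a stationary policy $\pi\in\Pi:=\Delta(\mathcal A)^{\mathcal S}$, write $P_\pi(s,\cdot)=\sum_a\pi(a|s)P_{s,a}$ and $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. Define

$$R^{\pi,P}=(I-\gamma P_\pi)^{-1},\qquad V_r^{\pi,P}=R^{\pi,P}r_\pi,\qquad V_r^\pi(s)=\min_{P\in\mathcal P}V_r^{\pi,P}(s).$$

A policy is *optimal* if it maximizes $V_r^\pi(s)$ over $\Pi$ at every state.

**Rectangularity.** The *rectangular extension* of $\mathcal P$ is the product over $s$ of its projections onto the blocks $P_s=(P_{s,a})_a$. A set is *rectangular* if it equals its extension. This is $s$-rectangularity, which includes $(s,a)$-rectangularity. The robust value of the extension is the unique fixed point of the *standard operator* (Wiesemann et al., 2013),

$$[\mathcal T^\pi_{\rm rect}v](s)=r_\pi(s)+\gamma\min_{P\in\mathcal P}[P_\pi v](s).\tag{2}$$

**Compatibility with Dynamic Programming.** A family of maps $\mathcal T^\pi:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$, $\pi\in\Pi$, is *local* if $[\mathcal T^\pi v](s)$ depends on $\pi$ only through $\pi(s)$. Locality lets a greedy policy be chosen separately at each state. It is weaker than the linearity used by Zhang et al. (2024).

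**Definition 2.1.** $\mathcal P$ is *DP-compatible at $\gamma$* if, for every $r$, there is a local family in which each $\mathcal T^\pi$ has a unique fixed point $u^\pi$, and

$$\min_{P\in\mathcal P}\langle\mu,V_r^{\pi,P}\rangle=\langle\mu,u^\pi\rangle\qquad\text{for all }\pi\in\Pi,\ \mu\in\Delta(\mathcal S).\tag{3}$$

The family may depend on $r$, $\mathcal P$ and $\gamma$ in any way. It need not be continuous, monotone or contractive. Grand-Clément, Si & Wang (2024) also require (3), but with the operator (2) and at all discount factors.

## 3 Robust DP with General Uncertainty Sets

We construct the operator in Section 3.1, vary the discount factor in Section 3.2, and optimize the policy in Section 3.3. Proofs are in Appendix A.

### 3.1 From a Two-Policy Inequality to an Operator

**Definition 3.1.** $\mathcal P$ has *uniform worst cases* if, for all $\pi$ and $r$, some $Q\in\mathcal P$ satisfies $V_r^{\pi,Q}=V_r^\pi$. A kernel $Q\in\mathcal P$ is a *cumulative minimizer* for $(\pi,v)\in\Pi\times\mathbb R^{\mathcal S}$ if

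$$R^{\pi,P}(P_\pi-Q_\pi)v\ge0\qquad\text{for all }P\in\mathcal P.\tag{4}$$

The standard operator needs a kernel with $(P_\pi-Q_\pi)v\ge0$. Condition (4) allows negative entries, provided that their expected discounted sum along a trajectory is nonnegative from every starting state.

For $x\in\mathbb R^{\mathcal S}$, let $\Phi(\pi,x)$ be the robust value of $\pi$ under the reward $r(s,a)=x(s)$. Then $V_r^\pi=\Phi(\pi,r_\pi)$ for every $r$.

**Proposition 3.2.** *Suppose that $\mathcal P$ has uniform worst cases. Each $\Phi(\pi,\cdot)$ is a bijection of $\mathbb R^{\mathcal S}$, and its inverse $X(\pi,v)$ is jointly Lipschitz on bounded sets. If $v=\Phi(\pi,x)$, $v'=\Phi(\pi',x')$ and $\pi(s)=\pi'(s)$, then*

$$v'(s)-v(s)\le x'(s)-x(s)+\gamma\max(v'-v).\tag{5}$$

Taking $v'=v$ in (5) shows that the reward at $s$ needed to sustain the value $v$ does not depend on the policy at other states. This produces a local operator.

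**Theorem 3.3.** *For fixed $\gamma$, the following are equivalent.*

*(i) $\mathcal P$ is DP-compatible.*

*(ii) $\mathcal P$ has uniform worst cases.*

*(iii) There are continuous functions $h_s:\Delta(\mathcal A)\times\mathbb R^{\mathcal S}\to\mathbb R$, independent of $r$, with $h_s(p,v')-h_s(p,v)\le\max(v'-v)$, such that the operators*

$$\mathcal T^\pi v=r_\pi+\gamma h_\pi(v),\qquad [h_\pi(v)](s):=h_s(\pi(s),v),\tag{6}$$

*satisfy Definition 2.1 for every $r$.*

*In this case $h$ is unique and is concave in $p$. These conditions imply the following one, and are equivalent to it when $\mathcal P$ is convex.*

*(iv) Every $(\pi,v)$ has a cumulative minimizer.*

The inequality in (iii) makes $\mathcal T^\pi$ a monotone $\gamma$-contraction with $\mathcal T^\pi(v+c\mathbf 1)=\mathcal T^\pi v+\gamma c\mathbf 1$. So if any local operator works, one with all the usual properties does.

### 3.2 The Critical Discount Factor

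**Theorem 3.4.** *Every uncertainty set has a number $\gamma^\star(\mathcal P)\in[0,1]$ with the following properties.*

1. *$\mathcal P$ is DP-compatible at $\gamma\in(0,1)$ if and only if $\gamma\ge\gamma^\star(\mathcal P)$.*
2. *The function $h$ is the same at all such $\gamma$.*
3. *If $\gamma^\star(\mathcal P)=0$, then (6) is the standard operator. If $\gamma^\star(\mathcal P)>0$, then at every $\gamma$ the standard operator violates (3) for some reward.*

Lengthening the horizon can therefore create a Bellman equation, and can never destroy one. The sets that Grand-Clément, Si & Wang (2024) call weakly compatible are exactly those with $\gamma^\star=0$.

### 3.3 Strong Duality and an Efficient Algorithm

Let $\gamma\ge\gamma^\star(\mathcal P)$, and define

$$[\mathcal T^*v](s)=\max_{p\in\Delta(\mathcal A)}\big\{\langle p,r(s,\cdot)\rangle+\gamma h_s(p,v)\big\}.\tag{7}$$

This is a monotone $\gamma$-contraction. Let $v^*$ be its fixed point, and let $\pi^*$ attain the maxima in (7) at $v^*$.

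**Theorem 3.5.** *The policy $\pi^*$ is optimal, with value $v^*$. If $\mathcal P$ is convex, some $Q^*\in\mathcal P$ defines an ordinary MDP with optimal value $v^*$. In that case, for every $\mu$,*

$$\max_{\pi}\min_{P\in\mathcal P}\langle\mu,V_r^{\pi,P}\rangle=\min_{P\in\mathcal P}\max_\pi\langle\mu,V_r^{\pi,P}\rangle=\langle\mu,v^*\rangle,$$

*even when $\pi$ ranges over history-dependent policies.*

The function $h$ is defined implicitly, through a nonconvex problem. Nevertheless, (4) lets us evaluate it. A kernel that is not a cumulative minimizer supplies, through its own occupancy measure, a hyperplane separating it from all kernels that are.

> **Algorithm 1: Value iteration with the recovered operator**
>
> 1. Set $v_0=0$ and $\eta=\varepsilon(1-\gamma)^2/4$. Let $K\ge0$ be the least integer with $\gamma^K\|r\|_\infty\le\eta$.
> 2. For $k=0,\dots,K-1$, compute $\mathcal T^*v_k$ by the cutting-plane procedure of Appendix A.5. Round it to multiples of $\eta$ to obtain $v_{k+1}$.
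> 3. Return a policy attaining (7) at $v_K$.

**Theorem 3.6.** *Let $\mathcal P=\{P(\xi):\xi\in\Xi\}$, where $\Xi$ is a polytope given by inequalities, $P(\cdot)$ is affine, and all data are rational. If $\gamma\ge\gamma^\star(\mathcal P)$, then $\mathcal T^\pi v$, $\mathcal T^*v$ and a greedy policy can be computed exactly in polynomial time. Algorithm 1 returns $\pi$ with $V_r^\pi\ge v^*-\varepsilon\mathbf 1$ in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.*

Two questions remain, and we take them in turn.

- **(Q1)** Are there sets with $0<\gamma^\star<1$, and do they lead to different decisions from rectangular sets?
- **(Q2)** Can a nonstandard operator also help when rewards depend on the next state?

## 4 Robust DP with Hedged Uncertainty Sets

We answer (Q1) with models in which a shock that is harmful overall is helpful at some states. Proofs are in Appendix B.

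Consider first the *signed factor model*

$$P_{s,a}=P^o_{s,a}+\sum_{k=1}^m w^k(s,a)\,\delta^k,\qquad \delta^k\in D_k.$$

Each $D_k$ is a compact convex set of vectors whose entries sum to zero, and all resulting rows are assumed to be distributions. Nonnegative exposures $w^k$ cover the $r$-rectangular model (Goh et al., 2018; Goyal & Grand-Clément, 2023). We allow both signs.

**Proposition 4.1.** *If $V^{\pi,P}_{w^k}\ge0$ for all $k$, $\pi$ and $P\in\mathcal P$, then $\gamma\ge\gamma^\star(\mathcal P)$ and*

$$h_s(p,v)=\sum_ap(a)\Big(\langle P^o_{s,a},v\rangle+\sum_kw^k(s,a)\min_{\delta\in D_k}\langle\delta,v\rangle\Big).$$

A negative exposure contributes a term that is convex in $v$, whereas the standard operator of any set is concave in $v$. A rectangular model with different values might still recommend the same actions. The next example excludes this too.

**Example 4.2.** The states are $s_0,s_1,s_2,z_1,z_2,z_3$ and the actions are $a_0,a_1$. The states $z_i$ are absorbing. At $s_1$ and $s_2$, action $a_1$ is a self-loop. Write $e_i$ for the point mass at $z_i$, and fix $\kappa\in[0,1/5]$.

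For an ordering $(i,j,k)$ of $\{1,2,3\}$, let $l$ be whichever of $1,2$ appears first, and let $l'$ be the other. The ordering defines the remaining transitions by

$$P_{s_0,a_0}=\tfrac13(e_i+e_l+e_3),\qquad P_{s_0,a_1}=\tfrac13(2e_i+e_j),$$

$$P_{s_1,a_0}=(1-2\kappa)e_{s_0}+\kappa(e_j+e_k),\qquad P_{s_2,a_0}=(1-2\kappa)e_{s_0}+\kappa(e_{l'}+e_3).$$

Let $\mathcal P_\kappa$ be the convex hull of these six kernels.

Nature harms the agent at $s_0$ by listing the outcomes from worst to best. The states $s_1$ and $s_2$ offer two different hedges against that choice.

**Theorem 4.3.** *(a) $\gamma^\star(\mathcal P_\kappa)=3\kappa/(1-2\kappa)$. Hence every number in $[0,1]$ is a critical discount factor.*

*(b) Let $\gamma^\star(\mathcal P_\kappa)\le\gamma<2\gamma^\star(\mathcal P_\kappa)$, and let $\mathcal Q$ be any compact rectangular set on the same states and actions. There is a reward for which no policy is optimal for both $\mathcal P_\kappa$ and $\mathcal Q$ at discount factor $\gamma$.*

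For $\kappa=1/8$ we have $\gamma^\star=1/2$. Thus for every $\gamma\in[1/2,1)$, all results of Section 3 apply to $\mathcal P_{1/8}$, and no rectangular set reproduces its optimal policies.

**Remark 4.4.** Compatibility remains a strong condition. If a two-point set $\{P,Q\}$ has $\gamma^\star<1$, then $P_\pi-Q_\pi$ has rank at most one for every $\pi$. If every state has an action that is a self-loop under all kernels, then $\gamma^\star\in\{0,1\}$.

## 5 On the Necessity of Rectangularity for Transition-Dependent Rewards

The answer to (Q2) is negative. For rewards $r(s,a,s')$, define

$$\rho_r^{\pi,P}(s)=\sum_a\pi(a|s)\langle P_{s,a},r(s,a,\cdot)\rangle,\qquad V_r^{\pi,P}=R^{\pi,P}\rho_r^{\pi,P}.$$

We again use a consequence of locality that mentions no operator. Unlike (1), it does not need contraction.

**Lemma 5.1.** *Fix $r$, and suppose that the vectors $V_r^\pi$ are the unique fixed points of a local family. If for each $s$ some policy $\sigma^s$ satisfies $\sigma^s(s)=\pi(s)$ and $V_r^{\sigma^s}=0$, then $V_r^\pi=0$.*

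**Theorem 5.2.** *Let $|\mathcal A|\ge2$ and fix $\gamma\in(0,1)$. Suppose that, for every $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, the vectors $V_r^\pi$ are the unique fixed points of some local family. Then they equal the robust values of the rectangular extension. If also (3) holds and $\mathcal P$ is convex, then $\mathcal P$ is rectangular.*

Proofs are in Appendix C. A transition-dependent reward can reveal nature's choice at one state while making all other states irrelevant. This removes the compensation between states that (4) permits.

## 6 Related Works

**Necessity of rectangularity.** The closest work is Grand-Clément, Si & Wang (2024). They characterize the validity of the standard operator by a simultaneous solvability property, and derive consequences for stationary optimal policies. In our terms, their state-action theory covers $\gamma^\star=0$. Theorem 5.2 extends their negative result from the standard operator to all local operators. Grand-Clément (2026, Section 3.5) also treats the minimality of rectangularity, for DP and for uniformly optimal policies. In decision theory, Epstein & Schneider (2003) derive rectangularity from dynamic consistency for history-dependent payoffs.

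**Non-rectangular models.** Factor models with nonnegative coefficients are solvable by DP (Goh et al., 2018; Goyal & Grand-Clément, 2023), but have the same values as their rectangular extensions (Grand-Clément, Si & Wang, 2024). Other approaches augment the state (Mannor et al., 2016), use approximate or non-polynomial gradient methods (Li et al., 2023), or exploit a particular norm (Kumar et al., 2025). To our knowledge, no earlier model has a Bellman equation on the original states while being inequivalent to every rectangular set.

**Techniques.** The operator-free test is due to Zhang et al. (2024). Inequality (5) is also a nonlinear relative of the complete maximum principle in potential theory. Our proof combines the envelope argument (Milgrom & Segal, 2002) with a global inversion in the spirit of Gale & Nikaidô (1965). Condition (4) is a Minty-type condition, and Anagnostides et al. (2025) use the ellipsoid method for variational inequalities under such conditions. Appendix C uses potential shaping (Ng et al., 1999).

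## 7 Conclusion

We characterized the uncertainty sets for which some local operator solves the robust MDP. For state-action rewards, compatibility begins at a critical discount factor, and includes efficiently solvable models whose optimal policies no rectangular set reproduces. For transition-dependent rewards, the standard operator loses no generality. Our algorithm assumes $\gamma\ge\gamma^\star$ and does not verify it. The complexity of computing $\gamma^\star$ for a general polytope remains open.

## A Proofs for Section 3: Robust DP with General Uncertainty Sets

The matrix $R^{\pi,P}=\sum_t(\gamma P_\pi)^t$ is nonnegative, and its diagonal entries are at least one. For all $x$ and $v$,

$$R^{\pi,P}x-v=R^{\pi,P}(x+\gamma P_\pi v-v).\tag{8}$$

### A.1 Proof of Proposition 3.2

In this proof, "Lipschitz" means Lipschitz on bounded sets. The maps $(\pi,x)\mapsto R^{\pi,P}x$ are Lipschitz uniformly in $P$, so their coordinatewise minimum $\Phi$ is Lipschitz.

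**Lemma A.1.** *Let $\tau\mapsto(\pi_\tau,x_\tau)$ be a Lipschitz path, and let $v_\tau=\Phi(\pi_\tau,x_\tau)$. For almost every $\tau$ there is $Q\in\mathcal P$ such that*

$$\dot v_\tau=\dot x_\tau+\gamma Q_{\pi_\tau}\dot v_\tau+\gamma Q_{\dot\pi_\tau}v_\tau,\qquad Q_{\dot\pi}(s,\cdot):=\sum_a\dot\pi(a|s)Q_{s,a}.\tag{9}$$

*Proof.* Almost every $\tau$ is an interior point at which all three paths are differentiable. Fix such a point, and let $Q$ be a uniform worst case for $(\pi_\tau,x_\tau)$. Put $u_t=R^{\pi_t,Q}x_t$. Each coordinate of $u_t-v_t$ is nonnegative and vanishes at $t=\tau$. Hence $\dot u_\tau=\dot v_\tau$. Differentiating $u_t=x_t+\gamma Q_{\pi_t}u_t$ at $\tau$ gives (9). ∎

**Inversion.** Number the states $1,\dots,N$, and define

$$\Psi_k(\pi,x)=\big(\pi;\ \Phi_1(\pi,x),\dots,\Phi_k(\pi,x),\ x_{k+1},\dots,x_N\big).$$

We show by induction that $\Psi_k$ is a bijection of $\Pi\times\mathbb R^N$ with Lipschitz inverse. The map $\Psi_0$ is the identity.

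Assume the claim for $k-1$. The map $\Psi_k\circ\Psi_{k-1}^{-1}$ changes only the $k$-th real coordinate. It replaces that coordinate $\tau$ by $g(\zeta,\tau)$, where $\zeta$ collects the policy and the other coordinates, and $g=\Phi_k\circ\Psi_{k-1}^{-1}$ is Lipschitz.

Fix $\zeta$ and apply Lemma A.1 to the path $\Psi_{k-1}^{-1}(\zeta,\tau)$. Along this path:

- $\dot\pi=0$;
- $\dot v_j=0$ for $j<k$;
- $\dot x_k=1$, and $\dot x_j=0$ for $j>k$.

Let $B$ be the principal submatrix of $Q_\pi$ on $U=\{k,\dots,N\}$. The rows of (9) in $U$ read $\dot v_U=e_k+\gamma B\dot v_U$. Thus $\dot v_k=\sum_t\gamma^t(B^t)_{kk}\ge1$ almost everywhere. Integrating,

$$g(\zeta,\tau')-g(\zeta,\tau)\ge\tau'-\tau\qquad(\tau'\ge\tau).$$

So $g(\zeta,\cdot)$ is a bijection of $\mathbb R$. If $g(\zeta,\tau)=c$ and $g(\zeta',\tau')=c'$, then $|\tau|\le|c-g(\zeta,0)|$ and

$$|\tau-\tau'|\le|g(\zeta',\tau)-g(\zeta',\tau')|\le|g(\zeta',\tau)-g(\zeta,\tau)|+|c-c'|.$$

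The inverse is therefore bounded on bounded sets and Lipschitz. This completes the induction, and $\Psi_N^{-1}$ gives $X$.

**The inequality.** Join $(\pi,v)$ to $(\pi',v')$ by a straight line $(\pi_\tau,v_\tau)$, $\tau\in[0,1]$, and put $x_\tau=X(\pi_\tau,v_\tau)$. This is a Lipschitz path from $x$ to $x'$. Since $\dot\pi_\tau(s)=0$, row $s$ of (9) gives, almost everywhere,

$$v'(s)-v(s)=\dot x_\tau(s)+\gamma[Q_{\pi_\tau}(v'-v)](s)\le\dot x_\tau(s)+\gamma\max(v'-v).$$

Integrating over $[0,1]$ proves (5). ∎

### A.2 Proof of Theorem 3.3

**(iii) ⇒ (i) ⇒ (ii).** The first implication is immediate. For the second, taking point masses in (3) gives $u^\pi=V_r^\pi$. Let $Q$ attain the minimum in (3) for uniform $\mu$. Then $V_r^{\pi,Q}\ge V_r^\pi$, and the two vectors have the same sum. Hence they are equal.

**(ii) ⇒ (iii).** For any $\pi$ with $\pi(s)=p$, set

$$h_s(p,v)=\frac{v(s)-X(\pi,v)(s)}{\gamma}.$$

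Applying (5) in both directions with $v'=v$ shows that the choice of $\pi$ is irrelevant. For general $v'$, (5) becomes $h_s(p,v')-h_s(p,v)\le\max(v'-v)$. Continuity of $h$ follows from that of $X$.

Since $X(\pi,V_r^\pi)=r_\pi$, the vector $V_r^\pi$ is the fixed point of the contraction (6). Uniform worst cases then give (3).

For uniqueness, let $\tilde h$ also satisfy (iii). Under the reward $x=v-\gamma\tilde h_\pi(v)$, its operator fixes $v$. Thus $\Phi(\pi,x)=v$, so $x=X(\pi,v)$ and $\tilde h_\pi(v)=h_\pi(v)$.

**Lemma A.2.** *Assume (ii), and fix $(\pi,v)$.*

*(a) Cumulative minimizers exist. They are exactly the kernels $Q\in\mathcal P$ with $Q_\pi v=h_\pi(v)$.*

*(b) Each such $Q$ satisfies $h_s(p,v)\le\sum_ap(a)\langle Q_{s,a},v\rangle$ for all $s$ and $p$, with equality at $p=\pi(s)$.*

*Proof.* (a) The reward $x=v-\gamma h_\pi(v)$ has robust value $v$. By (8),

$$R^{\pi,P}\big(P_\pi v-h_\pi(v)\big)\ge0\qquad\text{for all }P\in\mathcal P,\tag{10}$$

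with equality at a uniform worst case. So some $Q$ satisfies $Q_\pi v=h_\pi(v)$, and every such $Q$ satisfies (4). Conversely, if $Q$ satisfies (4), then (8) gives $\Phi(\pi,v-\gamma Q_\pi v)=v$. Injectivity yields $Q_\pi v=h_\pi(v)$.

(b) Let $\pi'$ equal $p$ at $s$ and agree with $\pi$ elsewhere. By locality, $Q_{\pi'}v-h_{\pi'}(v)$ vanishes outside $s$. Row $s$ of (10), applied to $\pi'$ and $Q$, shows that its entry at $s$ is nonnegative. ∎

Part (a) proves (iv). Part (b) expresses $h_s(\cdot,v)$ as a minimum of linear functions, so it is concave.

**Lemma A.3.** *Suppose that for every $\pi$ there is a continuous map $f_\pi$ such that, for every $v$, $f_\pi(v)=Q_\pi v$ for some cumulative minimizer $Q$ of $(\pi,v)$. Then (ii) holds.*

*Proof.* The map $v\mapsto r_\pi+\gamma f_\pi(v)$ sends the cube of radius $\|r\|_\infty/(1-\gamma)$ into itself. By Brouwer's theorem it has a fixed point $v$. For the corresponding $Q$, (8) gives

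$$V_r^{\pi,P}-v=\gamma R^{\pi,P}(P_\pi-Q_\pi)v\ge0,$$

with equality at $P=Q$. ∎

**(iv) ⇒ (ii) for convex $\mathcal P$.** Let $Q$ be a cumulative minimizer. Apply (4) to $(1-t)Q+tP$, divide by $t$, and let $t\downarrow0$. This gives

$$R^{\pi,Q}(P_\pi-Q_\pi)v\ge0\qquad\text{for all }P\in\mathcal P.\tag{11}$$

If $Q'$ is another cumulative minimizer, (11) gives $R^{\pi,Q}(Q'_\pi-Q_\pi)v\ge0$. Condition (4) for $Q'$, with $P=Q$, gives the reverse inequality. Hence $f_\pi(v):=Q_\pi v$ is well defined. It is continuous, because $\mathcal P$ is compact and (4) is a closed condition on $(Q,v)$. Lemma A.3 applies. ∎

### A.3 Proof of Theorem 3.4

Let $G\subseteq(0,1)$ be the set of discount factors at which $\mathcal P$ is compatible. For $\gamma'>\gamma$,

$$(I-\gamma'P_\pi)^{-1}=\big[I+(\gamma'-\gamma)(I-\gamma'P_\pi)^{-1}P_\pi\big](I-\gamma P_\pi)^{-1}.$$

The matrix in brackets is nonnegative. So a cumulative minimizer at $\gamma$ is also one at $\gamma'$. If $\gamma\in G$, Lemma A.3 with $f_\pi=h_\pi$ gives $\gamma'\in G$. Lemma A.2(a) then shows that $h$ is the same at both discount factors.

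If $\gamma_j\in G$ and $\gamma_j\to\gamma\in(0,1)$, any limit point of uniform worst cases for $(\pi,r)$ at $\gamma_j$ is a uniform worst case at $\gamma$. Thus $G$ is closed in $(0,1)$. Setting $\gamma^\star=\inf(G\cup\{1\})$ proves parts 1 and 2.

Suppose $\gamma^\star=0$. A kernel $Q\in\mathcal P$ with $Q_\pi v=h_\pi(v)$ satisfies (4) at every $\gamma$. Letting $\gamma\downarrow0$ gives $Q_\pi v\le P_\pi v$ for all $P$, so (6) equals (2).

Conversely, suppose that (2) satisfies (3) for all rewards at some $\gamma$. By uniqueness of $h$ and Lemma A.2(a), for each $(\pi,v)$ one kernel attains all the minima in (2). That kernel satisfies (4) at every discount factor. Lemma A.3 gives $\gamma^\star=0$. ∎

### A.4 Proof of Theorem 3.5

We have $\mathcal T^\pi v^*\le v^*$ for every $\pi$, with equality for $\pi^*$. Iterating these monotone contractions gives $V_r^\pi\le v^*=V_r^{\pi^*}$.

Now let $\mathcal P$ be convex. Define

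$$A(\pi,Q)=r_\pi+\gamma Q_\pi v^*-v^*,\qquad F=\{Q\in\mathcal P:A(\pi^*,Q)=0\}.$$

The map $A$ is affine in each argument. The set $F$ is compact and convex, and it is nonempty by Lemma A.2(a).

Fix $\pi$. For $t\in(0,1)$, let $\pi_t=(1-t)\pi^*+t\pi$, and let $Q^t$ be a cumulative minimizer for $(\pi_t,v^*)$. By Lemma A.2,

$$(1-t)A(\pi^*,Q^t)+tA(\pi,Q^t)=\mathcal T^{\pi_t}v^*-v^*\le0,\qquad A(\pi^*,Q^t)\ge\mathcal T^{\pi^*}v^*-v^*=0.$$

Hence $A(\pi,Q^t)\le0$, and $A(\pi^*,Q^t)\to0$ as $t\downarrow0$. A limit point $Q$ lies in $F$ and satisfies $A(\pi,Q)\le0$.

It follows that $\max_{\pi}\min_{Q\in F}\langle\mathbf 1,A(\pi,Q)\rangle\le0$. The bilinear minimax theorem gives $Q^*\in F$ with $\langle\mathbf 1,A(\pi,Q^*)\rangle\le0$ for all $\pi$. Take $\pi$ to play $a$ at $s$ and agree with $\pi^*$ elsewhere. Then

$$r(s,a)+\gamma\langle Q^*_{s,a},v^*\rangle\le v^*(s).$$

Together with $A(\pi^*,Q^*)=0$, this is the optimality equation of the ordinary MDP $Q^*$. No policy, with or without memory, earns more than $v^*$ against $Q^*$, while $\pi^*$ earns at least $v^*$ against every kernel. ∎

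### A.5 Proof of Theorem 3.6

We use Grötschel et al. (1988, Theorem 6.4.9). Suppose that a rational polyhedron can be described by inequalities each of encoding length at most a known bound, and is given by a strong separation oracle. Then one can find a point in it, and optimize a linear function over it exactly, in oracle-polynomial time.

**Evaluating $h$.** Fix rational $\pi$ and $v$, and let $\Xi^*=\{\xi\in\Xi:P(\xi)_\pi v=h_\pi(v)\}$. This set is nonempty by Lemma A.2. For rational $\xi\in\Xi$, the affine function

$$\ell_\xi(\xi')=\big\langle\mathbf 1,\ R^{\pi,P(\xi)}\big(P(\xi')_\pi-P(\xi)_\pi\big)v\big\rangle$$

can be computed in polynomial time, and $\ell_\xi(\xi)=0$. There are two cases.

- If $\xi\notin\Xi^*$, the vector in (10) at $P=P(\xi)$ is nonnegative and nonzero. Hence $\ell_\xi<0$ on $\Xi^*$.
- If $\xi\in\Xi^*$, then (11) gives $\ell_\xi\ge0$ on $\Xi$, with equality exactly on $\Xi^*$.

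Both statements also hold for irrational $\xi$. The second shows that $\Xi^*$ is a face of $\Xi$, so it is described by turning some input inequalities into equalities.

To separate a query $\xi$ from $\Xi^*$, first test the inequalities of $\Xi$. If they hold, minimize $\ell_\xi$ over $\Xi$ by linear programming. If the minimum is zero, then $\xi\in\Xi^*$. Otherwise $\ell_\xi$ strictly separates $\xi$ from $\Xi^*$. We can therefore find a cumulative minimizer, and hence $h_\pi(v)$, in polynomial time.

**The greedy step.** Fix $s$, and let $H=\{(p,t):p\in\Delta(\mathcal A),\ t\le h_s(p,v)\}$. For every $\pi$, the face $\Xi^*$ contains a vertex of $\Xi$. By Lemma A.2(b), $H$ is therefore described by the simplex constraints and the inequalities

$$t\le\sum_ap(a)\langle P(\xi)_{s,a},v\rangle,$$

where $\xi$ ranges over a subset of the vertices of $\Xi$. These inequalities have polynomial encoding length.

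Given a query $(p,t)$ with $p\in\Delta(\mathcal A)$, find a cumulative minimizer for the policy that plays $p$ everywhere. Its inequality from Lemma A.2(b) is valid on $H$ and tight at $p$. It either confirms membership or separates the query. So (7), which is a linear program over $H$, can be solved exactly in polynomial time.

**Accuracy.** Contraction and rounding give

$$\|v_K-v^*\|_\infty\le\frac{\gamma^K\|r\|_\infty+\eta}{1-\gamma}\le\frac{\varepsilon(1-\gamma)}2.$$

The returned policy satisfies $\mathcal T^\pi v_K=\mathcal T^*v_K$, so

$$\|v^*-V_r^\pi\|_\infty\le\gamma\|v^*-v_K\|_\infty+\gamma\|v_K-V_r^\pi\|_\infty\le2\gamma\|v^*-v_K\|_\infty+\gamma\|v^*-V_r^\pi\|_\infty.$$

Its loss is thus at most $\varepsilon$. Finally, $K=O\big(1+(1-\gamma)^{-1}\log(1+\|r\|_\infty/\eta)\big)$, and the rounded iterates have polynomial encoding length. ∎

## B Proofs for Section 4: Robust DP with Hedged Uncertainty Sets

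### B.1 Proof of Proposition 4.1

Let $Q$ use vectors $\delta_*^k$ that minimize $\langle\delta,v\rangle$ over $D_k$. For a kernel $P$ with parameters $\delta^k$,

$$R^{\pi,P}(P_\pi-Q_\pi)v=\sum_k\langle\delta^k-\delta^k_*,v\rangle\,V^{\pi,P}_{w^k}\ge0.$$

The set $\mathcal P$ is convex, so Theorem 3.3 and Lemma A.2(a) apply. ∎

### B.2 Proof of Theorem 4.3(a)

**Compatibility when $\gamma(1-2\kappa)\ge3\kappa$.** Given $v$, put $y_i=v(z_i)$, with sorted values $y_{(1)}\le y_{(2)}\le y_{(3)}$. Let $Q$ be the kernel of an ordering that sorts $y$ increasingly. For any ordering $(i,j,k)$, set

$$\alpha=y_i-y_{(1)},\qquad\beta=y_l-\min(y_1,y_2),\qquad\omega=2y_i+y_j-2y_{(1)}-y_{(2)}.$$

Clearly $\alpha,\beta\ge0$. Since $y_i+y_j\ge y_{(1)}+y_{(2)}$, we have $\omega\ge\alpha$. Also, $\omega$ is the sum, over the three pairs of indices, of the value listed first minus the smaller value. The pair $\{1,2\}$ contributes $\beta$, so $\omega\ge\beta$.

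For a mixture $P\in\mathcal P_\kappa$, average $\alpha,\beta,\omega$ with the mixture weights. The inequalities persist. The quantities $\langle P_{s,a}-Q_{s,a},v\rangle$ are as follows.

| $(s_0,a_0)$ | $(s_0,a_1)$ | $(s_1,a_0)$ | $(s_2,a_0)$ | all other pairs |
|---|---|---|---|---|
| $(\alpha+\beta)/3$ | $\omega/3$ | $-\kappa\alpha$ | $-\kappa\beta$ | $0$ |

For any $\pi$, let $u=R^{\pi,P}(P_\pi-Q_\pi)v$. Then $u(z_i)=0$ and $u(s_0)\ge\max(\alpha,\beta)/3$. With $q=\pi(a_0|s_1)$,

$$u(s_1)=\frac{q\,[-\kappa\alpha+\gamma(1-2\kappa)u(s_0)]}{1-\gamma(1-q)}\ge0.$$

The same calculation with $\beta$ gives $u(s_2)\ge0$. So $Q$ is a cumulative minimizer, and Theorem 3.3 applies.

**Incompatibility when $\gamma(1-2\kappa)<3\kappa$.** Give reward $1-\gamma$ at $z_3$ and zero elsewhere, and always play $a_0$. If $P$ puts weight $q$ on orderings that begin with $3$, then

$$V_r^{\pi,P}(s_0)=\frac{\gamma(1+q)}3,\qquad V_r^{\pi,P}(s_1)=\gamma\Big[\frac{\gamma(1-2\kappa)(1+q)}3+\kappa(1-q)\Big].$$

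The first expression is minimized only at $q=0$, and the second only at $q=1$. There is no uniform worst case. ∎

### B.3 Proof of Theorem 4.3(b)

Suppose that $\mathcal P_\kappa$ and $\mathcal Q$ share an optimal policy for every reward. Write $V$ and $W$ for their respective robust values. In Steps 1 and 2, $s$ is either $s_1$ or $s_2$. Under $\mathcal P_\kappa$, it cannot be reached from any other state.

**Step 1: $a_1$ is a self-loop at $s$ under $\mathcal Q$.** For $\eta>0$, set $r(s,a_0)=1$ and $r(s,a_1)=(1-\gamma)(1+\eta)$. Set all other rewards to zero.

Under $\mathcal P_\kappa$, a policy with $\pi(a_0|s)=q$ earns from $s$ an average of $1$ and $1+\eta$, with weights proportional to $q$ and $(1-q)(1-\gamma)$. So the common optimal policy plays $a_1$ at $s$.

Under $\mathcal Q$, playing $a_0$ earns at least $1$. The common optimal policy therefore earns at least $1$ against every $Q\in\mathcal Q$. Its discounted number of visits to $s$ is at most $(1-\gamma)^{-1}-\gamma(1-Q_{s,a_1}(s))$. Hence

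$$1\le(1+\eta)\big[1-\gamma(1-\gamma)(1-Q_{s,a_1}(s))\big].$$

Letting $\eta\downarrow0$ gives $Q_{s,a_1}(s)=1$.

**Step 2: the two models have equal values at $s$.** For $d\in\{0,1\}$, let $\pi^d$ play $a_d$ at $s_0$ and $a_0$ elsewhere. Give its actions arbitrary rewards $x\in\mathbb R^{\mathcal S}$. We claim that $W^{\pi^d}(s)=V^{\pi^d}(s)$.

Set $r(s,a_1)=(1-\gamma)\theta$. Give every remaining pair reward $-M$, where $M>2\|x\|_\infty/(1-\gamma)$. Under every $P\in\mathcal P_\kappa$, these remaining actions have strictly negative advantage relative to $V^{\pi^d,P}$. By (8), a policy that uses one at a state $s'\ne s$ is strictly worse than $\pi^d$ at $s'$ under every $P$. So an optimal policy agrees with $\pi^d$ outside $s$.

At $s$, such a policy earns an average of $V^{\pi^d}(s)$ and $\theta$, with the weights from Step 1.

- If $\theta>V^{\pi^d}(s)$, the common optimal policy plays $a_1$. By Step 1, its optimality under $\mathcal Q$ gives $\theta\ge W^{\pi^d}(s)$.
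- If $\theta<V^{\pi^d}(s)$, the common optimal policy is $\pi^d$. Its optimality under $\mathcal Q$ gives $W^{\pi^d}(s)\ge\theta$.

Letting $\theta\to V^{\pi^d}(s)$ from both sides proves the claim.

**Step 3: rectangularity forces an intermediate function.** For $t\in\mathbb R$ and $y\in\mathbb R^3$, take

$$x(s_0)=\gamma t/3,\qquad x(s_1)=x(s_2)=0,\qquad x(z_i)=(1-\gamma)y_i.$$

Put $\lambda=\gamma^2(1-2\kappa)/3$ and $\vartheta=\gamma^\star/\gamma$. Define

$$f_0(y)=y_{(1)}+\min(y_1,y_2)+y_3,\qquad f_1(y)=2y_{(1)}+y_{(2)},$$

$$g_1(y)=\vartheta\big(y_{(1)}-\langle\mathbf 1,y\rangle\big),\qquad g_2(y)=\vartheta\big(\min(y_1,y_2)-\langle\mathbf 1,y\rangle\big).$$

By Appendix B.2 and (8), the increasing ordering of $y$ is a uniform worst case in $\mathcal P_\kappa$. Evaluating it gives

$$V^{\pi^d}(s_n)=\lambda\big(t+f_d(y)-g_n(y)\big),\qquad n=1,2.$$

Under $\mathcal Q$, let $U_d(t,y)=W^{\pi^d}(s_0)$. Let $F_n(u,y)$ be the robust value from $s_n$ of playing $a_0$ until the first visit to $s_0$, and stopping there with payoff $u$. It does not depend on $d$ or $t$. Both $U_d$ and $F_n$ are minima of bounded families of linear functions. They are therefore concave, positively homogeneous and globally Lipschitz.

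By rectangularity, the stopped value is the unique solution of the robust Bellman equations outside $s_0$, with value $u$ at $s_0$. The vector $W^{\pi^d}$ solves these equations for $u=U_d(t,y)$. Combining this with Step 2,

$$F_n\big(U_d(t,y),y\big)=\lambda\big(t+f_d(y)-g_n(y)\big).\tag{12}$$

Fix $y$. The function $U_d(\cdot,y)$ is concave and increases at rate at least $\gamma/3$. It is thus a bijection of $\mathbb R$ with a convex inverse. By (12), this inverse equals $F_n(\cdot,y)/\lambda$ plus a constant, so it is also concave. Hence $U_d(\cdot,y)$ is affine.

Its slope $c>0$ is independent of $d$ by (12). It is independent of $y$ because $U_d$ is globally Lipschitz. Write $U_d(t,y)=c\,(t+f_d(y)-\varphi_d(y))$. Then (12) becomes

$$F_n(u,y)=\lambda\big(u/c+\varphi_d(y)-g_n(y)\big),$$

so $\varphi_0=\varphi_1=:\varphi$. Setting $t=0$ in $U_d$ and $u=0$ in $F_n$ shows that $f_d-\varphi$ and $\varphi-g_n$ are concave and positively homogeneous. They are therefore superadditive.

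**Step 4: no such function exists.** Write $Df(y,y')=f(y+y')-f(y)-f(y')$. Superadditivity gives

$$Dg_n\le D\varphi\le Df_d\qquad(n=1,2;\ d=0,1).\tag{13}$$

Since $Dg_1(y,\mathbf 1)=Df_0(y,\mathbf 1)=0$, we obtain $\varphi(y+\mathbf 1)=\varphi(y)+\varphi(\mathbf 1)$. Consequently,

$$D\varphi(e_1,e_2)+D\varphi(e_1+e_2,\,e_2+e_3)=D\varphi(e_1,e_3)+D\varphi(e_1+e_3,\,e_2+e_3),$$

because both sides equal $\varphi(\mathbf 1)-\varphi(e_1)-\varphi(e_2+e_3)$.

By (13), the left side is at least

$$Dg_2(e_1,e_2)+Dg_1(e_1+e_2,\,e_2+e_3)=\vartheta+\vartheta,$$

and the right side is at most

$$Df_0(e_1,e_3)+Df_1(e_1+e_3,\,e_2+e_3)=(1-0-1)+(3-1-1)=1.$$

Thus $2\vartheta\le1$, which contradicts $\gamma<2\gamma^\star$. ∎

### B.4 Proof of Remark 4.4

For $\mathcal P=\{P,Q\}$, uniform worst cases imply that every vector in the range of

$$R^{\pi,P}-R^{\pi,Q}=\gamma R^{\pi,P}(P_\pi-Q_\pi)R^{\pi,Q}$$

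is nonnegative or nonpositive. A subspace of dimension at least two contains a nonzero vector with zero sum, which is neither. So the rank is at most one.

For the second claim, suppose $\gamma^\star<1$. Let $\pi$ play $p$ at $s$ and the self-loop elsewhere, and let $Q$ be a cumulative minimizer for $(\pi,v)$. The vector $(P_\pi-Q_\pi)v$ vanishes outside $s$, so (4) forces its entry at $s$ to be nonnegative. Hence $h_s(p,v)=\min_P[P_\pi v](s)$. The operator is therefore the standard one, and Theorem 3.4 gives $\gamma^\star=0$. ∎

## C Proofs for Section 5: Transition-Dependent Rewards

### C.1 Proof of Lemma 5.1

By locality, $[\mathcal T^\pi0](s)=[\mathcal T^{\sigma^s}0](s)=0$ for every $s$. Thus $0$ is the unique fixed point of $\mathcal T^\pi$. ∎

### C.2 Proof of Theorem 5.2

Call $(\pi,r)$ *balanced* if $\min_P\rho_r^{\pi,P}(s)=0$ at every state. We first show that every balanced pair has $V_r^\pi=0$. Any change to $r$ that preserves $\rho_r^{\pi,P}$ for all $P$ also preserves $V_r^\pi$.

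**Step 1: one active state.** Suppose that $\rho_r^{\pi,P}$ vanishes outside a fixed state $s$ for every $P$. Then all the vectors $V_r^{\pi,P}$ are nonnegative. A kernel minimizing $\rho_r^{\pi,P}(s)$ gives the zero vector, so $V_r^\pi=0$.

**Step 2: deterministic policies.** Set the rewards of all actions unused by $\pi$ to zero. Let $\sigma^s$ agree with $\pi$ at $s$ and play an unused action elsewhere. Step 1 gives $V_r^{\sigma^s}=0$, and Lemma 5.1 gives $V_r^\pi=0$.

The next two steps use the following adjustment at a state $s$ where $\pi$ randomizes. Pick an action $b$, and add constants $c_a$ to the rewards $r(s,a,\cdot)$. Choose $c_b$ so that the new reward satisfies $\min_P\langle P_{s,b},r(s,b,\cdot)\rangle=0$. Choose the other constants so that $\sum_a\pi(a|s)c_a=0$, which is possible because $\pi(b|s)<1$. This preserves $\rho_r^{\pi,P}$.

**Step 3: randomization at one state $s$.** Make the adjustment at $s$, and set the rewards of unused actions at other states to zero. Consider two policies.

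- The policy that plays $b$ at $s$ and follows $\pi$ elsewhere is deterministic and balanced. Its value is zero by Step 2.
- The policy that follows $\pi$ at $s$ and plays unused actions elsewhere has value zero by Step 1.

At each state one of them agrees with $\pi$, so Lemma 5.1 gives $V_r^\pi=0$.

**Step 4: arbitrary policies.** Make the adjustment at every state where $\pi$ randomizes. Let $\sigma$ play the selected actions at those states and follow $\pi$ elsewhere. For each $s$, the policy that follows $\pi$ at $s$ and $\sigma$ elsewhere is balanced and randomizes at no more than one state. Its value is zero by Step 2 or Step 3. Lemma 5.1 gives $V_r^\pi=0$.

**Equality of values.** For arbitrary $(\pi,r)$, let $u$ be the robust value of the rectangular extension, so that

$$u(s)=\min_{P\in\mathcal P}\,[\rho_r^{\pi,P}+\gamma P_\pi u](s).$$

Put $r'(s,a,s')=r(s,a,s')+\gamma u(s')-u(s)$. Then $(\pi,r')$ is balanced, and (8) gives $V_{r'}^{\pi,P}=V_r^{\pi,P}-u$ for every $P$. Hence $V_r^\pi=u$.

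**Rectangularity.** Now assume (3) and convexity. Given $C\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, let $\pi$ be uniform and set

$$r(s,a,s')=|\mathcal A|\,C(s,a,s')-\min_{P\in\mathcal P}\langle P_s,C_s\rangle.$$

This pair is balanced, so $V_r^\pi=0$. As in Appendix A.2, (3) gives a kernel $Q\in\mathcal P$ with $V_r^{\pi,Q}=0$, and hence $\rho_r^{\pi,Q}=0$. Therefore

$$\min_{P\in\mathcal P}\langle P,C\rangle=\sum_s\min_{P\in\mathcal P}\langle P_s,C_s\rangle.$$

So $\mathcal P$ and its rectangular extension have the same support function. Both are compact and convex, so they are equal. ∎
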